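# A lower bound for finite dimensional approximation in functional partial canonical correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first partial canonical correlations of $N$ processes, taken over all pairs and all conditioning sets, form a finite array. For three processes, this array is shown to be a limit of arrays of random vectors of length at most eight. For four processes approximation can fail. An inequality is derived that holds for random vectors of every length and for all processes with compact cross-correlation operators. It is violated by four Gaussian processes that admit no perfect prediction, and any compact model misses one of their correlations by more than $1/4$. The joint correlation operator of these processes has no bounded inverse. When a bounded inverse is required, exact representation by random vectors always holds for three processes and can fail for four, and approximation can fail for five.

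**Keywords:** angles between subspaces; compact operator; finite dimensional approximation; partial canonical correlation

## 1. Introduction

Partial canonical correlation analysis (PCCA) measures the association that remains between two random vectors after a third has been regressed out of both. It is due to Roy [12]. Huang and Renaut [9] developed it for three Hilbert space valued random variables using the geometry of Sunder [14], and remarked that similar analyses are possible for any finite number of processes. Their theory rests on compact operators, and their computations on finitely many principal components. In this paper we determine how many processes a compact or finite dimensional model can always describe to arbitrary accuracy. The answer is three.

Let $X_1,\dots,X_N$ be zero mean, second order random variables with values in a real, separable Hilbert space $\mathcal H$. Let $M_i$ be the closed span in $L^2$ of the continuous linear functionals of $X_i$, which is the space $L^2_{Z_i}$ of [9]. Throughout, $\langle\cdot,\cdot\rangle$ is covariance and $\|\cdot\|$ is standard deviation. Only the relative position of the $M_i$ matters, so we call any $N$ closed subspaces of a real Hilbert space a *system*.

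Write $A\vee B$ for closed span, $P_A$ for orthogonal projection and $d(u,A)$ for distance. For an index set $K$, put $M_K=\bigvee_{i\in K}M_i$ and $P_K=P_{M_K}$. We call $(I-P_L)u$ the residual of $u$ given $L$, and define
$$
\rho(A,B\mid L)=\sup\{|\langle a,b\rangle|: a\in(I-P_L)A,\ b\in(I-P_L)B,\ \|a\|,\|b\|\le1\}.
$$
The first partial canonical correlation of $X_i$ and $X_j$ relative to the processes indexed by $K$ is
$$
\rho_{ij.K}=\rho(M_i,M_j\mid M_K),\qquad i\ne j,\quad i,j\notin K.
$$
For empty $K$ it is the first canonical correlation $\rho_{ij}$. These numbers are the entries of the *array* of the system.

Up to congruence, the cross-correlation operators of [9] are $C_{ij}=P_i|_{M_j}$. The joint correlation operator $Q=[C_{ij}]$ acts on $\bigoplus M_i$ with quadratic form $\|u_1+\dots+u_N\|^2$. We call a system *compact* if $C_{ij}$ is compact for all $i\ne j$. Random vectors of any length give compact systems, whether or not their covariance matrix is singular. All our examples satisfy the following condition, which implies Assumptions 2.1 and 3.1 of [9] for every pair and triple.

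**Assumption 1.1.** No nonzero element of any $M_i$ lies in the closed span of the other subspaces.

Compactness and bounded invertibility of $Q$ are stated as conclusions in [9], but both need to be assumed. For instance, both fail if the standardized scores of two Gaussian processes form independent pairs with correlations $c_t<1$ that increase to one. That $C_{12}$ is in general only a contraction goes back to Baker [1]. Compactness, or a stronger condition, is accordingly imposed by He et al. [8], by Fukumizu et al. [6] and, for several processes, by Yamamoto and Terada [15].

The cost of that hypothesis can be measured by
$$
\Delta_N=\sup_{\rho}\ \inf_{\rho'}\ \max_{i,j,K}|\rho_{ij.K}-\rho'_{ij.K}|,
$$
where $\rho$ ranges over the arrays of $N$ processes satisfying Assumption 1.1 and $\rho'$ over the arrays of all compact systems. The approximating system need not be derived from the processes in any way. We prove that
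$$
\Delta_3=0,\qquad 2-\sqrt3\le\Delta_N\le\tfrac12\quad(N\ge4).
$$
The lower bound uses processes for which $Q$ has no bounded inverse. We also show that such an inverse does not remove the obstruction. Four processes with invertible $Q$ can have an array that no compact system matches, and five can have one that no compact system approximates.

Earlier work addresses different questions. Owhadi and Scovel [11] approximate a single Gaussian conditional covariance operator by truncation, whereas we ask one model to serve several conditioning sets. Lundborg et al. [10] show that no test of conditional independence for Gaussian functional data has power above its size, whereas our bound involves no sampling.

Three ideas are borrowed. The entries in our main inequality were suggested by one of Studený's [13] conditional independence rules for four variables. The dimension count in its proof is the defect of a system of four subspaces, introduced by Gelfand and Ponomarev [7] and extended to Hilbert space through the Fredholm index by Enomoto and Watatani [5], who deliberately disregard angles. Finally, the multiplicity argument for Theorem 4.1 resembles the one by which Coladangelo and Stark [3] showed that a quantum correlation can require infinite dimensions. We know of no earlier separation of this kind for partial canonical correlations.

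Section 2 treats three processes, Section 3 gives the main lower bound, and Section 4 deals with invertible $Q$. Elementary facts about angles are collected in the Appendix. Bykhovskaya and Gorin [2] review the underlying finite dimensional geometry.

## 2. Three processes

For $N=3$ the array has six entries. We first reproduce one of them without appreciably increasing the others.

**Proposition 2.1.** *Take any system of three subspaces, let the target be either $\rho_{12}$ or $\rho_{12.3}$, and let $\delta>0$. There is a system with dimensions at most $1,1,2$ in which the target decreases by at most $\delta$ and no entry increases by more than $\delta$.*

*Proof.* Primes refer to the new system. It suffices to make $M_1'$ and $M_2'$ one dimensional. Indeed, $M_3'$ can then be replaced by the span of their projections onto it, since the rest of $M_3'$ is orthogonal to everything retained. A zero target is handled by three orthogonal lines, so suppose the target is positive.

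*Target $\rho_{12}$.* We keep $M_3$ and take $M_i'=\mathbb Ru_i$ for unit vectors $u_i\in M_i$, $i=1,2$. Only $\rho_{13.2}$ and $\rho_{23.1}$ can increase. If $M_1\cap M_2\neq\{0\}$, choose $u_1=u_2$. Then $\rho_{12}'=1$ and those two entries vanish.

Otherwise, let $(u_1,u_2)$ run through the sequence in Lemma A.3. Then $\rho'_{12}\to c>\rho_{12}-\delta$, and both $d(u_1,M_2)^2$ and $d(u_1,M_2')^2$ tend to $1-c^2>0$. By Lemma A.1(a),
$$
1-(\rho'_{13.2})^2\ge\frac{d(u_1,M_{23})^2}{d(u_1,M_2')^2}\ge(1-\rho_{13.2}^2)\frac{d(u_1,M_2)^2}{d(u_1,M_2')^2}\longrightarrow1-\rho_{13.2}^2 .
$$
The same argument applies to $\rho_{23.1}$.

*Target $\rho_{12.3}$.* Here we condition on most of $M_1$ and $M_2$. Let $R_i=(I-P_3)M_i$, with closure $\bar R_i$, for $i=1,2$. We choose sequences of unit vectors $r_i=(I-P_3)u_i$, $u_i\in M_i$, and of vectors $e_i$, as follows.

* If $\bar R_1\cap\bar R_2$ contains a unit vector $e$, let $r_i\to e$, $e_1=e_2=e$ and $c=1$.
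* Otherwise, take $r_1,r_2$ and $c$ from Lemma A.3, and let $e_1=r_1-P_{\bar R_2}r_1$ and $e_2=r_2-P_{\bar R_1}r_2$. Then $r_1-(e_1+ce_2)/(1-c^2)\to0$, and symmetrically for $r_2$.

Put $N_i=M_i\cap e_i^\perp$ and $L=N_1\vee N_2$. In both cases $\langle u_i,e_i\rangle=\langle r_i,e_i\rangle$ has a positive limit, so eventually $M_i=N_i+\mathbb Ru_i$. In both cases $e_1$ and $e_2$ are orthogonal to $L\vee M_3$, and hence
$$
P_{L\vee M_3}\,r_i\to0,\qquad i=1,2. \tag{2.1}
$$

Let $M_i'$ be the closure of $(I-P_L)M_i$, $i=1,2,3$. The first two of these are lines, and $\rho'_{ij.K}=\rho(M_i,M_j\mid M_K\vee L)$. By Lemma A.1(b), none of $\rho_{12},\rho_{12.3},\rho_{13.2},\rho_{23.1}$ increases. By (2.1), $\rho'_{12.3}\to c>\rho_{12.3}-\delta$ and
$$
1-(\rho'_{13})^2=\frac{d(u_1,L\vee M_3)^2}{d(u_1,L)^2}\ge(1-o(1))\frac{d(u_1,M_3)^2}{\|u_1\|^2}\ge(1-o(1))(1-\rho_{13}^2).
$$
The same argument applies to $\rho_{23}$. $\square$

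**Theorem 2.1.** *The array of any three processes is a limit of arrays of three random vectors of length at most eight. In particular, $\Delta_3=0$. If $Q$ is invertible, the array is exactly that of three such vectors.*

*Proof.* After relabeling, Proposition 2.1 applies to each of the six entries. In the orthogonal sum of the six resulting systems, each subspace has dimension at most $4\cdot1+2\cdot2=8$. By Lemma A.1(c), the array of the sum is within $\delta$ of the given one.

Now let $Q$ be invertible. Pad each subspace to dimension eight with new orthogonal directions and choose an orthonormal basis in each. By Lemma A.2(a), the resulting $24\times24$ correlation matrices have eigenvalues bounded away from zero as $\delta\to0$. A subsequence therefore converges to a positive definite matrix, and the array is continuous on such matrices. $\square$

## 3. Four processes

With a fourth process, compactness imposes a constraint that does not depend on dimension.

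**Theorem 3.1.** *If a system of four subspaces is compact, or has invertible $Q$, then*
$$
\rho_{13.24}^2\,(1-\rho_{12.34})(1-\rho_{34.12})\le\rho_{13}^2+\rho_{14}^2+\rho_{23}^2+\rho_{24}^2. \tag{3.1}
$$

Equality holds when $M_1,M_3$ is the only correlated pair.

*Proof.* Write $s^2$ for the right-hand side, $a=\rho_{12.34}$ and $b=\rho_{34.12}$. We may assume $s,a,b<1$. The spaces $U=M_1+M_2$ and $V=M_3+M_4$ are closed by Lemma A.2. Put $H_0=U\cap V$ and $c=\rho(U,V\mid H_0)$. We first claim that
$$
c<1,\qquad\rho(M_i,M_j\mid H_0)\le\rho_{ij}\quad(i=1,2;\ j=3,4). \tag{3.2}
$$

If $Q\ge\gamma I$ with $\gamma>0$, then $d(u,V)^2\ge\gamma\|u\|^2/2$ on $U$. Thus $H_0=\{0\}$ and (3.2) holds.

In the compact case, $P_UP_V$ is compact by Lemma A.2(b). Hence $\dim H_0<\infty$ and the supremum defining $c$ is attained. As $U\ominus H_0$ and $V\ominus H_0$ meet only at zero, $c<1$.

Let $H_i=M_i\cap H_0$. If $u_1+u_2\in V$ with $u_i\in M_i$, the residuals of $u_1$ and $u_2$ given $V$ are opposite. Since $a<1$, both vanish. Therefore $H_0=H_1+H_2$, and likewise $H_0=H_3+H_4$, so
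$$
\sum_{i=1}^4\dim H_i\ge2\dim H_0. \tag{3.3}
$$
For $i=1,2$ and $j=3,4$ we have $\rho_{ij}<1$, so $H_i\cap H_j=\{0\}$ and $\dim H_i+\dim H_j\le\dim H_0$. By (3.3), all four of these inequalities are equalities. Thus $H_0=H_i+H_j$ for each such pair, and Lemma A.1(b) completes the proof of (3.2).

Suppose $c>0$, and take unit vectors $u\in U\ominus H_0$ and $v\in V\ominus H_0$ with $\langle u,v\rangle=c'>0$. Write $u=u_1+u_2$ and $v=u_3+u_4$, now with $u_i\in(I-P_{H_0})M_i$. The definitions of $a$ and $c$ give
$$
\begin{aligned}
1-c'^2\ge d(u,V)^2&\ge(1-a)\{d(u_1,V)^2+d(u_2,V)^2\}\\
&\ge(1-a)(1-c^2)(\|u_1\|^2+\|u_2\|^2).
\end{aligned}
$$
The same holds for $u_3,u_4$ with $b$ in place of $a$. By (3.2) and the Cauchy–Schwarz inequality,
$$
c'\le\sum_{i=1}^2\sum_{j=3}^4\rho_{ij}\|u_i\|\|u_j\|\le\frac{1-c'^2}{1-c^2}\cdot\frac{s}{\sqrt{(1-a)(1-b)}}.
$$
Letting $c'\to c$ yields $c^2(1-a)(1-b)\le s^2$, which is also true if $c=0$. Finally, $H_0\subset M_{24}$, so Lemma A.1(b) gives $\rho_{13.24}\le\rho(U,V\mid H_0\vee M_2\vee M_4)\le c$. $\square$

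We next construct processes that violate (3.1). Here and in Section 4, each $M_i$ is specified by an infinite orthogonal sequence of Gaussian generators. If $e_{it}$ are the normalized generators, then
$$
X_i=\sum_t\lambda_{it}^{1/2}e_{it}\phi_{it}
$$
spans $M_i$ and has any prescribed covariance operator $S_i=\sum_t\lambda_{it}\phi_{it}\otimes\phi_{it}$ of infinite rank. Each process can therefore be a Brownian motion, for example.

We will use repeatedly that, for mutually orthogonal $z,e,e'$,
$$
|\operatorname{Corr}(z+e,z+e')|\le\|z\|/\|e'\|. \tag{3.4}
$$

**Proposition 3.1.** *For $0<\varepsilon<1/2$, there are four jointly Gaussian processes that satisfy Assumption 1.1 and*
$$
\rho_{13},\rho_{14},\rho_{23},\rho_{24}\le2\varepsilon,\qquad\rho_{12.34},\rho_{34.12}\le\varepsilon,\qquad\rho_{13.24}\ge1-\varepsilon.
$$

Thus the left side of (3.1) can be near one while the right side is near zero.

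*Proof.* Let $\xi_t,\zeta_t$, $t\ge1$, be independent standard normal variables, put $\xi_0=0$, and define
$$
\beta_t=\xi_t+\varepsilon\xi_{t-1}+\varepsilon^{2t}\zeta_t,\qquad t\ge1.
$$
The generators are
$$
M_1:\ \xi_t\ (t\text{ odd}),\quad M_2:\ \beta_t\ (t\text{ odd}),\quad M_3:\ \beta_t\ (t\text{ even}),\quad M_4:\ \xi_t\ (t\text{ even}).
$$
Within each space they are orthogonal, with norms at least one.

The variable $\zeta_t$ is correlated with $\beta_t$ and with no other generator. The variable $\xi_t-\varepsilon^{-2t}\zeta_t-\varepsilon^{-2t-1}\zeta_{t+1}$ is correlated with $\xi_t$ and with no other generator. An element of $M_i$ in the closed span of the other spaces therefore has all its coefficients zero, which is Assumption 1.1.

For $i=1,2$ and $j=3,4$, each row and column of the covariance matrix between the generators of $M_i$ and $M_j$ has at most two nonzero entries, each equal to $\varepsilon$. Hence $\rho_{ij}\le2\varepsilon$.

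The space $M_{34}$ is spanned by the even $\xi_t$ and by $\xi_t+\varepsilon^{2t+1}\zeta_{t+1}$ for odd $t$. Given $M_{34}$, the residuals of $\xi_t$ and $\beta_t$, $t$ odd, are $z_t$ and $z_t+\varepsilon^{2t}\zeta_t$. Here $z_t$ is a combination of $\xi_t$ and $\zeta_{t+1}$ with $\|z_t\|\le\varepsilon^{2t+1}$. Different pairs are independent, so (3.4) gives $\rho_{12.34}\le\varepsilon$. Exchanging odd and even gives $\rho_{34.12}\le\varepsilon$.

The space $M_{24}$ is spanned by the even $\xi_t$ and by $\xi_t+\varepsilon^{2t}\zeta_t$ for odd $t$. Given $M_{24}$, the residuals of $\xi_1$ and $\beta_2/\varepsilon$ are $z$ and $z+\varepsilon^3\zeta_2$, where $z\perp\zeta_2$ and $\|z\|^2=\varepsilon^4/(1+\varepsilon^4)$. Their correlation is at least $(1+2\varepsilon^2)^{-1/2}\ge1-\varepsilon$. $\square$

**Theorem 3.2.** *For every $N\ge4$, we have $2-\sqrt3\le\Delta_N\le1/2$. For the processes of Proposition 3.1 with $\varepsilon=1/100$, every compact system differs by more than $1/4$ in at least one of the seven entries in (3.1).*

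*Proof.* If $N>4$, append independent processes. Suppose a compact system matches the seven entries to within $\delta\le1/2$. Theorem 3.1, applied to its first four subspaces, gives
$$
(1-\varepsilon-\delta)^2\le2(\delta+2\varepsilon).
$$
This is false for $\varepsilon=1/100$ and $\delta=1/4$. As $\varepsilon\to0$, its smallest solution $\delta$ tends to $2-\sqrt3$.

For the upper bound, take for each pair $i<j$ a system in which $M_i$ and $M_j$ are lines with correlation $1/2$ and the other subspaces are zero. Every entry of the orthogonal sum of these systems equals $1/2$. $\square$

**Example 3.1.** Consider a sample from the four processes with $\varepsilon=1/100$. In the spirit of the algorithm in [9], reduce each process to finitely many scores and compute all partial canonical correlations from their joint sample covariance matrix, with or without nonnegative definite penalties. The result is the array of four random vectors. One of the seven estimates is therefore wrong by more than $1/4$. This holds for every sample of every size, however the scores and their numbers are chosen.

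The same is true of ridge regularization as in Cupidon et al. [4]. Adding $\alpha_iI$, $\alpha_i>0$, to the diagonal blocks of the joint covariance operator defines an inner product on $\mathcal H^4$. The coordinate subspaces then form a compact system, because $(S_i+\alpha_iI)^{-1/2}S_{ij}(S_j+\alpha_jI)^{-1/2}$ is compact for the sample or population cross-covariance operators $S_{ij}$.

The bound does not cover methods that regularize differently for different entries. Such a method can be accurate here only by reporting numbers that no covariance matrix produces.

## 4. Invertible $Q$

By Theorem 3.1, a system that violates (3.1) cannot have invertible $Q$. The congruence in [9] uses $Q^{-1}$, so we now require invertibility, which implies Assumption 1.1. Below, the variables $\xi_t,\eta_t,\zeta_t,\zeta_t',\zeta_t''$ are independent standard normal, except that $\xi_0=0$.

The exact representation in Theorem 2.1 already fails for four processes.

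**Theorem 4.1.** *There are four jointly Gaussian processes with invertible $Q$ whose array is not the array of any compact system.*

*Proof.* For $t\ge1$, take the generators
$$
M_1:\ \xi_t,\quad M_2:\ \xi_{t-1}+\eta_t+\zeta_t,\quad M_3:\ \eta_t,\quad M_4:\ \xi_t+\eta_t+\zeta_t'.
$$
The coefficients of the $\zeta_t$ and $\zeta_t'$ show that $\|u_2\|$ and $\|u_4\|$ are at most a constant times $\|\sum u_i\|$. Since $M_1\perp M_3$, so are $\|u_1\|$ and $\|u_3\|$. Hence $Q$ is invertible. For each of the following entries the residuals split into independent blocks, and we find
$$
\begin{gathered}
\rho_{13}=\rho_{24.13}=0,\qquad\rho_{12.3}^2=\rho_{23.1}^2=\rho_{34.1}^2=\rho_{14.3}^2=\tfrac12,\\
\rho_{12}^2=\rho_{23.14}^2=\rho_{34}^2=\rho_{14.23}^2=\tfrac13,\qquad\rho_{23}^2=\tfrac12 .
\end{gathered}
$$
The last value comes from the generator $\eta_1+\zeta_1$ of $M_2$.

Suppose a compact system has the same array, and let $M_i$ now denote its subspaces. Its $Q$ is invertible by Lemma A.2(a), so $I-P_{13}$ maps $M_2$ and $M_4$ isomorphically onto closed spaces $E_2$ and $E_4$. The two zero entries make $M_1,M_3,E_2,E_4$ mutually orthogonal. Thus
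$$
M_2=\{e+T_1e+T_2e:e\in E_2\},\qquad M_4=\{e+T_3e+T_4e:e\in E_4\},
$$
where the $T_i$ are compact, $T_1,T_4$ map into $M_1$, and $T_2,T_3$ map into $M_3$. The values of $\rho_{12.3},\rho_{23.1},\rho_{34.1},\rho_{14.3}$ say that $\|T_i\|=1$ for each $i$. The values of $\rho_{12}$ and $\rho_{34}$ give
$$
2T_1^*T_1\le I+T_2^*T_2,\qquad2T_3^*T_3\le I+T_4^*T_4. \tag{4.1}
$$

Next, $M_{134}\ominus M_{14}=\{v-T_3^*v:v\in M_3\}$. For $u=e+T_1e+T_2e$ we have $d(u,M_{134})=\|e\|$. Since $\rho_{23.14}^2=1/3$, every nonzero $v\in M_3$ satisfies
$$
\frac{\langle T_2e,v\rangle^2}{\|v\|^2+\|T_3^*v\|^2}\le d(u,M_{14})^2-\|e\|^2\le\tfrac12\|e\|^2.
$$
This and the same argument for $\rho_{14.23}$ give
$$
2T_2T_2^*\le I+T_3T_3^*,\qquad2T_4T_4^*\le I+T_1T_1^*. \tag{4.2}
$$

Let $m_i<\infty$ be the multiplicity of the singular value one of $T_i$. As the $T_i$ are contractions, (4.1) shows that $\|T_1e\|=\|e\|$ implies $\|T_2e\|=\|e\|$. The other three inequalities act in the same way, so
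$$
m_1\le m_2\le m_3\le m_4\le m_1.
$$
By compactness, the value $\rho_{23}^2=1/2$ is attained. So some $e\ne0$ has $\|T_2e\|^2=\|e\|^2+\|T_1e\|^2$. Then $\|T_2e\|=\|e\|$ and $T_1e=0$, whence $m_2>m_1$. This is a contradiction. $\square$

With five processes, a count of this kind can be made to tolerate errors.

**Proposition 4.1.** *No compact system of five subspaces satisfies both $\rho_{45.3}\ge0.9$ and*
$$
\rho_{13},\ \rho_{14},\ \rho_{24},\ \rho_{15.3},\ \rho_{34.5},\ \rho_{12.34},\ \rho_{45.12}\le0.1. \tag{4.3}
$$

*Proof.* Suppose one does. Let $W\subset M_1$ be spanned by the eigenvectors of $C_{12}C_{21}$ with eigenvalue at least $0.84$, and let $k=\dim W$, which is finite and possibly zero. By the minimax principle, $W$ has the largest dimension among the subspaces of $M_1$ on which
$$
d(w,M_2)\le0.4\|w\|. \tag{4.4}
$$
We will construct such a subspace of dimension $k+1$.

Put $G=M_{34}\ominus M_3$ and $F=M_{35}\ominus M_3$. For $w\in W$, Lemma A.1(a) and the bounds on $\rho_{12.34}$ and $\rho_{13}$ give
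$$
d(w,G)^2=d(w,M_{34})^2+\|P_3w\|^2\le\Big(\frac{0.16}{0.99}+0.01\Big)\|w\|^2\le0.18\|w\|^2.
$$
Since $\rho_{45.3}\ge0.9$, some unit vector $f\in F$ has $d(f,G)^2\le0.2$. The bound on $\rho_{15.3}$ gives $|\langle w,f\rangle|\le0.1\|w\|$.

For $x=w+\lambda f$ and $\sigma^2=\|w\|^2+\lambda^2$, it follows that $\|x\|^2\ge0.9\sigma^2$ and $d(x,G)^2\le0.38\sigma^2$. Thus $g=P_Gx$ has $\|g\|^2\ge0.52\sigma^2$, and these vectors $g$ form a space $G_0$ of dimension $k+1$. Moreover, $\|g\|^2=\langle g,x\rangle\le\sigma(\|P_1g\|^2+\|P_Fg\|^2)^{1/2}$, so
$$
\|P_1g\|^2+\|P_Fg\|^2\ge0.52\|g\|^2,\qquad g\in G_0. \tag{4.5}
$$

As $M_3+M_4$ is closed, there is a $(k+1)$-dimensional $Y\subset M_4$ with $(I-P_3)Y=G_0$. Take a unit vector $y\in Y$ and put $g=y-P_3y$. Then $\|g\|\le1$ and $\|P_1g\|\le\rho_{14}+\rho_{13}\le0.2$. By (4.5),
$$
d(y,M_{35})^2=\|g\|^2-\|P_Fg\|^2\le0.48+0.04=0.52.
$$
Lemma A.1(a), applied to $\rho_{45.12}$ and then to $\rho_{34.5}$, gives
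$$
d(y,M_{12})^2\le\frac{d(y,M_5)^2}{0.99}\le\frac{0.52}{0.99^2}<0.64.
$$
Hence $p=\|P_{12}y\|>0.6$.

As $M_1+M_2$ is closed, we can write $P_{12}y=u_1+u_2$, with $u_i\in M_i$ depending linearly on $y\in Y$. The bounds on $\rho_{14}$ and $\rho_{24}$ yield
$$
p^2=\langle y,u_1+u_2\rangle\le0.1(\|u_1\|+\|u_2\|)\le0.1(2\|u_1\|+p).
$$
Since $p>0.6$, this forces $p\le0.4\|u_1\|$. So $y\mapsto u_1$ is injective, and $d(u_1,M_2)\le p\le0.4\|u_1\|$. Its range has dimension $k+1$ and satisfies (4.4), a contradiction. $\square$

**Theorem 4.2.** *For $0<\varepsilon<1/20$, there are five jointly Gaussian processes with invertible $Q$ whose array differs from that of every compact system by more than $1/10-2\varepsilon$ in some entry.*

*Proof.* Take the generators
$$
\begin{aligned}
&M_1:\ \xi_t,\qquad M_2:\ \xi_t+\varepsilon\eta_{t-1}+\varepsilon^4\zeta_t,\qquad M_3:\ \eta_t&&(t\ge1),\\
&M_4:\ \eta_t+\varepsilon\xi_t+\varepsilon^6\zeta_t',\qquad M_5:\ \eta_t+\varepsilon^2\zeta_t''&&(t\ge0).
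\end{aligned}
$$
Invertibility of $Q$ follows as in Theorem 4.1, using the coefficients of $\zeta_t,\zeta_t',\zeta_t''$ and the relation $M_1\perp M_3$. Clearly $\rho_{13}=\rho_{15.3}=0$, and $\rho_{14},\rho_{24}\le2\varepsilon$ as in Proposition 3.1.

For each of the other three entries in (4.3), the residuals of the generators are independent across $t$. Two residuals with the same index have the form in (3.4), with the following terms.

| Entry | $z$ is the residual of | Bound on $\Vert z\Vert$ | $e'$ has the orthogonal component |
|---|---|---|---|
| $\rho_{34.5}$ | $\eta_t$ given $\eta_t+\varepsilon^2\zeta_t''$ | $\varepsilon^2$ | $\varepsilon\xi_t$ |
| $\rho_{45.12}$ | $\eta_t$ given $\eta_t+\varepsilon^3\zeta_{t+1}$ | $\varepsilon^3$ | $\varepsilon^2\zeta_t''$ |
| $\rho_{12.34}$ | $\xi_t$ given $\xi_t+\varepsilon^5\zeta_t'$ | $\varepsilon^5$ | $\varepsilon^4\zeta_t$ |

In the first row only $t\ge1$ contributes, since $M_3$ has no generator with index zero. All three entries are therefore at most $\varepsilon$.

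The generators of $M_4$ and $M_5$ with $t=0$ are orthogonal to $M_3$, so $\rho_{45.3}\ge(1+\varepsilon^4)^{-1}\ge1-\varepsilon$. A compact system within $1/10-2\varepsilon$ of this array would contradict Proposition 4.1. $\square$

## 5. Summary

At the level of first partial canonical correlations, three processes produce nothing that short random vectors cannot approximate. Four processes can, and for every $N\ge4$ the worst-case error of the best compact model lies between $2-\sqrt3\approx0.268$ and $1/2$. A general theory for four or more processes must therefore admit noncompact cross-correlation operators, and it cannot rely on one common truncation or ridge regularization.

For invertible $Q$, exact representation by random vectors first fails at four processes, and approximation fails at five. We have not determined whether approximation can fail for four processes with invertible $Q$, nor the exact value of $\Delta_N$ for $N\ge4$.

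## Technical Appendix

The following facts are standard. Proofs are included for completeness.

**Lemma A.1.** *Let $A,B,L$ be closed subspaces.*

*(a) For $0\le r\le1$, we have $\rho(A,B\mid L)\le r$ if and only if $d(a,B\vee L)^2\ge(1-r^2)\,d(a,L)^2$ for all $a\in A$.*

*(b) If $A_0\subset A$ and $B_0\subset B$ are subspaces, then $\rho(A,B\mid L\vee A_0\vee B_0)\le\rho(A,B\mid L)$.*

*(c) The array of a finite or countable orthogonal sum of systems is the entrywise supremum of their arrays.*

*Proof.* The projection of $(I-P_L)a$ onto the closure of $(I-P_L)B$ has squared norm $d(a,L)^2-d(a,B\vee L)^2$. This gives (a).

For (b), let $r=\rho(A,B\mid L)$. For $a\in A$,
$$
d(a,B\vee L\vee A_0)=\inf_{a_0\in A_0}d(a-a_0,B\vee L)\ge\sqrt{1-r^2}\,d(a,L\vee A_0).
$$
The last distance is at least $d(a,L\vee A_0\vee B_0)$, so (a) applies.

For (c), each entry is the norm of a product of two projections, and these are block diagonal in an orthogonal sum. $\square$

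**Lemma A.2.** *(a) The operator $Q$ is invertible if and only if every entry of the array is less than one. If all entries are at most $r<1$, then $Q\ge N^{-1}(1-r^2)^{N-1}I$ and all algebraic sums of the $M_i$ are closed.*

*(b) In a compact system, all algebraic sums of the $M_i$ are closed, and $P_KP_{K'}$ is compact for disjoint $K,K'$.*

*Proof.* If $Q\ge\gamma I$ with $\gamma>0$, then $d(u,M_j\vee M_K)^2\ge\gamma\|u\|^2\ge\gamma\,d(u,M_K)^2$ for $u\in M_i$. Hence $\rho_{ij.K}^2\le1-\gamma$. Conversely, if all entries are at most $r$, then $N-1$ applications of Lemma A.1(a) give $\|\sum_ju_j\|^2\ge(1-r^2)^{N-1}\|u_i\|^2$ for each $i$. Averaging over $i$ gives the bound on $Q$.

Let $J_K$ be the summation map on $\bigoplus_{i\in K}M_i$. In (a) it is bounded below. In (b), $J_K^*J_K$ is the identity plus a compact operator. In either case its range is closed, and $P_K=J_K(J_K^*J_K)^{+}J_K^*$ with a bounded generalized inverse. In (b), $J_K^*J_{K'}$ is compact, and so $P_KP_{K'}$ is compact. $\square$

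**Lemma A.3.** *Let $A,B$ be linear subspaces whose closures $\bar A,\bar B$ meet only at zero, and suppose $\rho=\|P_{\bar A}P_{\bar B}\|>0$. For each $\delta>0$, there are $c\in(0,1)$ with $c>\rho-\delta$ and unit vectors $a_n\in A$, $b_n\in B$ such that*
$$
P_{\bar B}a_n-cb_n\to0,\qquad P_{\bar A}b_n-ca_n\to0.
$$

*Proof.* The largest spectral value of the nonnegative operator $T=P_{\bar A}P_{\bar B}|_{\bar A}$ is $\rho^2$. The number one is not an eigenvalue of $T$, so it is not an isolated point of the spectrum. We can therefore choose $c$ as stated with $c^2$ in the spectrum.

Take unit vectors $a_n\in\bar A$ with $Ta_n-c^2a_n\to0$, and let $b_n$ be $P_{\bar B}a_n$ normalized. These have the required limits. They can be moved into $A$ and $B$ by perturbations that tend to zero. $\square$
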